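# Accelerated Randomized Coordinate Descent with Nonseparable Regularizers: Tight Lower Bounds and Cube-Root Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many block gradients are needed to minimize a smooth convex loss plus a known convex regularizer. With $n$ blocks of smoothness $L$ and strong convexity $\mu$, accelerated coordinate descent needs $O(n\sqrt{L/\mu}\,\log(1/\epsilon))$ block gradients if the regularizer is separable. Without separability, we prove that every randomized algorithm needs $\Omega(n^{3/2}\sqrt{L/\mu}\,\log(1/\epsilon))$, which is the cost of the accelerated full gradient method. This holds for blocks of polynomial dimension, with a regularizer made of a ridge term and equalities between coordinates. For unequal constants $L_i$, we give an accelerated stochastic algorithm that samples by cube roots and accepts any regularizer. Its dependence $(\sum_iL_i^{1/3})^{3/2}$ on the constants is optimal up to logarithms. For single coordinates with noisy derivatives and bounded query points, we show that a subspace constraint raises the complexity by a polynomial factor.

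## 1 Introduction

Coordinate descent is fast because its steps are governed by the smoothness of single blocks, which can be $n$ times smaller than the smoothness of the whole loss. After acceleration, this saves a factor of up to $\sqrt n$ over gradient descent. The saving persists when a regularizer is added, provided that the regularizer is a sum of functions of single blocks.

Bhandari and Singh [1] combine acceleration, coordinate updates and noisy gradients. They leave open the treatment of regularizers and the adaptation of sampling probabilities to smoothness. Many regularizers used in learning, such as shared weights, fused penalties and linear constraints, couple the blocks. This raises two questions.

1. Is separability necessary for the saving? Exact coordinate minimization can stall without it, but that does not rule out a better method that knows the regularizer.
2. If it is necessary, how should blocks be sampled under a general regularizer, and what is the best possible rate?

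We answer both questions for block gradients. We also answer the first for noisy partial derivatives on a bounded region.

### 1.1 Related Work

Nesterov [2] introduced accelerated randomized block coordinate descent. Fercoq and Richtárik [3] and Lin, Lu and Xiao [4] extended it to separable regularizers. Allen-Zhu et al. [5] showed that sampling proportionally to $\sqrt{L_i}$ gives a complexity governed by $\sum_i\sqrt{L_i}$. The block versions of these bounds do not depend on the dimensions of the blocks. Accelerated stochastic methods that use full gradients [6, 7] accept any convex regularizer.

Coordinate methods for coupled problems have been developed for special linear constraints [8] and through Moreau envelopes [9]. The methods closest to ours are SEGA [10] and its accelerated relative ASVRCD [11], which handle arbitrary regularizers by variance reduction. We use their type of gradient estimator and the negative momentum of Katyusha [12]. We keep one reference point per block, as Zhou et al. [13] do per summand of a finite sum.

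Lower bounds for coordinate methods often restrict the iterates, for example to coordinates where a nonzero derivative has already been seen [14]. We make no such restriction. Our constructions build on Nesterov's chain [15] and on the flat regions with which Woodworth and Srebro [16] hide a chain from randomized algorithms. The difficulty here is that the regularizer is public and the loss alone is easy. We overcome it with Shamir's secret sharing [17].

### 1.2 Our Contribution

Order the block constants as $L_1\ge\dots\ge L_n$ and put
$$S=\Big(\sum_{i=1}^nL_i^{1/3}\Big)^{3/2}.$$

1. For any convex regularizer, Algorithm 1 has a complexity governed by $S/\sqrt\epsilon$ in the convex case and by $(S/\sqrt\mu)\log(1/\epsilon)$ in the strongly convex case. It tolerates noise (Theorems 1 and 2).
2. Our main result is that every randomized algorithm obeys the corresponding lower bounds with $\max_r r^{3/2}\sqrt{L_r}$ in place of $S$ (Theorems 3 and 4). The two quantities are always within a factor $(1+\ln n)^{3/2}$. They coincide for equal constants, so in that case **no block coordinate method improves on the accelerated full gradient method by more than a constant factor**.
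3. For single coordinates with noise, a class of problems solvable with $O(n)$ queries needs $\Omega(n^{22/21})$ queries at bounded points once a known subspace constraint is added (Theorem 5). We do not claim that this exponent is tight.

## 2 The Learning Problem

### 2.1 Regularized Stochastic Optimization

We minimize $F=f+\psi$ over a Euclidean space split into $n$ blocks. The function $f$ is convex and differentiable. Its block gradient $\nabla_if$ is $L_i$-Lipschitz in block $i$, with $L_i>0$. We regard a block vector as a full vector by padding it with zeros.

The regularizer $\psi$ is proper, closed and $\mu$-strongly convex, with $\mu\ge0$. We assume that a minimizer $x^*$ exists and write $\Delta(x)=F(x)-F(x^*)$. The starting point satisfies $\Delta(y_0)\le\Delta_0$ and $\|y_0-x^*\|\le D$.

The indicator of a subspace $V$ is denoted by $\iota_V$. We call $V$ a *tying subspace* if it is defined by equalities between pairs of coordinates. Projection onto such a subspace only averages groups of coordinates.

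### 2.2 Queries

A query $(x,i)$ returns $\nabla_if(x)$ plus noise. Given the past, the noise has mean zero and second moment at most $\sigma_i^2$. We put $\sigma=\sum_i\sigma_i$, and call the queries *exact* if $\sigma=0$.

An algorithm knows $\psi$, may be randomized, and has unlimited computation. Except in Section 5, it may query any point, feasible or not. We count only queries. In all lower bounds $y_0=0$, and $c,C$ denote positive absolute constants.

## 3 Accelerated Coordinate Descent with Cube-Root Sampling

Set
$$p_i=\frac13\Big(\frac1n+\frac{L_i^{1/3}}{S^{2/3}}+\frac{\sigma_i}{\sigma}\Big),$$
reading the last fraction as $1/n$ if $\sigma=0$. Then
$$\sum_i\frac{L_i}{p_i^2}\le9S^2,\qquad \sum_i\frac{\sigma_i^2}{p_i}\le3\sigma^2.\tag{1}$$
Cube roots appear because they minimize the first sum. For each block, the algorithm keeps a reference point $\bar y_i$ and an answer $h_i$ to the query $(\bar y_i,i)$.

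**Algorithm 1.**

*Input:* $\eta\le1/(72S^2)$ and a nonincreasing sequence $0<\alpha_t\le1/(6n)$. Put $\beta_i=4\eta L_i/p_i$ and $\beta=\sum_i\beta_i$.

*Initialize:* $z_0=y_0$. For each $i$, set $\bar y_i=y_0$ and query $h_i$.

*For* $t=0,\dots,T-1$:

1. Set $x_t=\alpha_tz_t+\sum_i\beta_i\bar y_i+(1-\alpha_t-\beta)y_t$.
2. Draw $i\sim p$, let $\hat g$ answer the query $(x_t,i)$, and set $g_t=\sum_lh_l+(\hat g-h_i)/p_i$.
3. Set $z_{t+1}=\arg\min_z\{\langle g_t,z\rangle+\psi(z)+\frac{\alpha_t}{2\eta}\|z-z_t\|^2\}$.
4. Set $y_{t+1}=x_t+\alpha_t(z_{t+1}-z_t)$.
5. Draw $j\sim p$ independently, set $\bar y_j=y_t$, and query a new $h_j$.

*Output:* $y_T$.

The algorithm makes $n+2T$ queries. By (1), $\beta\le1/2$, so step 1 is a convex combination. Let $B(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$.

**Lemma 1.** We have $B(u,x)\le\frac12(\sum_iL_i)\|u-x\|^2$, and
$$\mathbb E\|g_t-\nabla f(x_t)\|^2\le\sum_i\frac{4L_i}{p_i}\,\mathbb EB(\bar y_i,x_t)+9\sigma^2 .$$

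*Proof.* Let $d_i$ be block $i$ of $u-x$, and let $\theta_i=L_i/\sum_lL_l$. Convexity gives
$$B(u,x)\le\sum_i\theta_iB(x+d_i/\theta_i,x)\le\sum_i\frac{L_i\|d_i\|^2}{2\theta_i},$$
which is the first claim.

A gradient step in block $i$ on the nonnegative function $B(\cdot,x)$ shows that $\|\nabla_if(u)-\nabla_if(x)\|^2\le2L_iB(u,x)$. The estimator $g_t$ is conditionally unbiased, and its variance is at most
$$\sum_i\frac{\sigma_i^2+\mathbb E\|\nabla_if(x_t)-h_i\|^2}{p_i}\le\sum_i\frac{3\sigma_i^2+4L_i\,\mathbb EB(\bar y_i,x_t)}{p_i}.$$
Now apply (1). ∎

Define $c_{t,i}=\beta_i/(p_i-\alpha_t/2)$. These weights are nonincreasing in $t$, and $\sum_ic_{t,i}\le8\eta\sum_iL_i/p_i^2\le1$. With the reference points held at the start of iteration $t$, put
$$\Phi_t=\mathbb E\Big[\Delta(y_t)+\sum_ic_{t,i}\Delta(\bar y_i)\Big],\qquad d_t=\mathbb E\|z_t-x^*\|^2.$$

**Proposition 1.** For $t\ge0$,
$$\Phi_{t+1}+\Big(\frac{\alpha_t^2}{2\eta}+\frac{\alpha_t\mu}2\Big)d_{t+1}\le\Big(1-\frac{\alpha_t}2\Big)\Phi_t+\frac{\alpha_t^2}{2\eta}d_t+9\eta\sigma^2 .$$

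*Proof.* Write $\alpha=\alpha_t$. Since $\sum_iL_i\le1/(2\eta)$, Lemma 1 and Young's inequality give
$$f(y_{t+1})\le f(x_t)+\alpha\langle g_t,z_{t+1}-z_t\rangle+\frac{\alpha^2}{2\eta}\|z_{t+1}-z_t\|^2+\eta\|g_t-\nabla f(x_t)\|^2.$$
Strong convexity of the objective in step 3 gives
$$\begin{aligned}&\alpha\langle g_t,z_{t+1}-z_t\rangle+\alpha\psi(z_{t+1})+\frac{\alpha^2}{2\eta}\|z_{t+1}-z_t\|^2\\&\quad\le\alpha\langle g_t,x^*-z_t\rangle+\alpha\psi(x^*)+\frac{\alpha^2}{2\eta}\|z_t-x^*\|^2-\Big(\frac{\alpha^2}{2\eta}+\frac{\alpha\mu}2\Big)\|z_{t+1}-x^*\|^2.\end{aligned}$$
By step 1 and convexity,
$$f(x_t)+\alpha\langle\nabla f(x_t),x^*-z_t\rangle\le\alpha f(x^*)+\sum_i\beta_i\big(f(\bar y_i)-B(\bar y_i,x_t)\big)+(1-\alpha-\beta)f(y_t).$$
Also $\psi(y_{t+1})\le\alpha\psi(z_{t+1})+\sum_i\beta_i\psi(\bar y_i)+(1-\alpha-\beta)\psi(y_t)$.

Add these four inequalities and take expectations. By Lemma 1 and the choice of $\beta_i$, the terms $B(\bar y_i,x_t)$ cancel. Hence
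$$\mathbb E\Delta(y_{t+1})+\Big(\frac{\alpha^2}{2\eta}+\frac{\alpha\mu}2\Big)d_{t+1}\le\mathbb E\Big[(1-\alpha-\beta)\Delta(y_t)+\sum_i\beta_i\Delta(\bar y_i)\Big]+\frac{\alpha^2}{2\eta}d_t+9\eta\sigma^2.$$

After step 5, the expected error of reference point $i$ is $\mathbb E[(1-p_i)\Delta(\bar y_i)+p_i\Delta(y_t)]$. Add these errors with weights $c_{t,i}\ge c_{t+1,i}$. The coefficient of $\Delta(\bar y_i)$ becomes $(1-\alpha/2)c_{t,i}$. The coefficient of $\Delta(y_t)$ becomes $1-\alpha+\frac\alpha2\sum_ic_{t,i}\le1-\alpha/2$. ∎

**Theorem 1.** With $\alpha_t=4/(t+24n)$ and $\eta=\min\{1/(72S^2),\,D/(\sigma T^{3/2})\}$,
$$\mathbb E\Delta(y_T)\le\frac{576\,(S^2D^2+2n^2\Delta_0)}{T^2}+\frac{17\sigma D}{\sqrt T}.$$

*Proof.* Divide Proposition 1 by $\alpha_t^2$ and sum, using $(1-\alpha_t/2)/\alpha_t^2\le1/\alpha_{t-1}^2$. Since $\Phi_0\le2\Delta_0$ and $\alpha_{T-1}\le4/T$,
$$\Phi_T\le\frac{1152n^2\Delta_0}{T^2}+\frac{8D^2}{\eta T^2}+9\eta\sigma^2T.$$
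Substituting $\eta$ gives the claim. ∎

**Theorem 2.** Let $\mu>0$ and $\epsilon\le\Delta_0/2$. With restarts, Algorithm 1 reaches expected error $\epsilon$ using
$$O\Big(\Big(n+\frac S{\sqrt\mu}\Big)\log\frac{\Delta_0}\epsilon+\frac{\sigma^2}{\mu\epsilon}\Big)$$
queries.

*Proof.* Suppose a run starts with expected error at most $\delta$. Use the constant parameters
$$\alpha=\min\Big\{\frac1{6n},\frac{\sqrt\mu}{9S},\frac{\mu\delta}{72\sigma^2}\Big\},\qquad\eta=\frac{\alpha^2}\mu .$$
Put $\Psi_t=\Phi_t+\frac\mu2(1+\alpha)d_t$. Then $\Psi_0\le4\delta$, and Proposition 1 gives $\Psi_{t+1}\le(1-\alpha/2)\Psi_t+9\alpha^2\sigma^2/\mu$. After $\lceil6/\alpha\rceil$ iterations, the expected error is at most $4e^{-3}\delta+\delta/4\le\delta/2$. Sum the costs over $\delta=\Delta_0,\Delta_0/2,\dots$ ∎

## 4 Lower Bounds for Block Coordinate Methods

The hard loss is a chain of $K$ links. Each link holds a secret polynomial, with one value stored in each of $r$ blocks. The next link stays flat until the algorithm identifies this polynomial, which takes $\Omega(r)$ queries. A public convex cone connects consecutive links, so that the minimizer depends on all the secrets. At the end we move this cone into the loss by tying coordinates.

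### 4.1 The Hard Instance

Fix integers $r,J\ge1$ and a positive multiple $k$ of $160$. Put
$$p=\frac k{160},\qquad K=Jp,\qquad\epsilon_0=\frac{4^{-J}}{3\cdot2^{16}k},\qquad\tau=\frac{\epsilon_0}{3Kk^2r}.$$
Let $N$ be a prime between $600K^2r/\tau^2$ and twice that number, and let $\mathbb F$ be the field with $N$ elements. Let $\Pi$ be the set of polynomials over $\mathbb F$ of degree less than $d=\lceil r/2\rceil$. Distinct members of $\Pi$ agree at fewer than $r/2$ points.

The space is $E=W_0\oplus\bigoplus_{j=1}^K(U_j\oplus W_j)$, where
$$W_0=\mathbb R^r,\qquad U_j=\big(\mathbb R^{\mathbb F\times(\mathbb F\cup\{*\})}\big)^r,\qquad W_j=\big(\mathbb R^{\mathbb F\times\mathbb F}\big)^r.$$
Block $i$ consists of the $i$th factor of each summand. For a label $\phi\in\mathbb F$ and $\pi\in\Pi$, define
$$\begin{aligned}
u_{j,\phi,\pi}&=r^{-1/2}\,\big(e_{\phi,\pi(i)}+e_{\phi,*}\big)_{i=1}^r\in U_j,\\
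v_{j,\phi,\pi}&=r^{-1/2}\,\big(2e_{\phi,\pi(i)}-e_{\phi,*}\big)_{i=1}^r\in U_j,\\
w_{j,\pi}&=(rN)^{-1/2}\,\Big(\sum_{s\in\mathbb F}e_{s,\pi(s)}\Big)_{i=1}^r\in W_j.
\end{aligned}$$
Their squared norms are $2$, $5$ and $1$, and $\langle u_{j,\phi,\pi},v_{j,\phi,\pi}\rangle=1$. The agreement bound gives
$$\langle u_{j,\phi',\pi'},v_{j,\phi,\pi}\rangle\le0\ \text{ if }(\phi',\pi')\ne(\phi,\pi),\qquad0\le\langle w_{j,\pi'},w_{j,\pi}\rangle\le\frac rN\ \text{ if }\pi'\ne\pi.\tag2$$
The public cone is
$$\mathcal C=\{x:\langle u_{j,\phi,\pi},x\rangle\le\langle w_{j,\pi},x\rangle\text{ for all }j,\phi,\pi\}.$$

Independently for each $j$, draw $\phi_j$ and $\pi_j$ uniformly, and draw $Z_j\sim\mathcal N(0,N^{-4}I)$ in $U_j$. The perturbation $Z_j$ prevents a single exact real number from revealing the secret. Write $u_j,v_j,w_j$ for the vectors with indices $\phi_j,\pi_j$. Let $w_0=r^{-1/2}(1,\dots,1)\in W_0$, and put
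$$a_j=w_{j-1}-u_j-Z_j.$$

Let $H(0)=0$ and $H'(s)=k^2\min\{s_+,1\}$, and let $\nu(x)=\tau\sqrt{1+\|x\|^2}$. Define
$$\begin{aligned}
f(x)&=-\tfrac18\langle w_0,x\rangle+\sum_{j=1}^K\Big[H\big(\langle a_j,x\rangle-\nu(x)\big)+k^2\nu(x)\Big],\\
G(x)&=f(x)+\tfrac{k^2}2\operatorname{dist}(x,\mathcal C)^2+\tfrac12\|x\|^2.
\end{aligned}$$
Call the instance *admissible* if $\|Z_j\|\le\tau/4$ for all $j$.

**Lemma 2.** For an admissible instance, $f$ is convex with block constants at most $9k^2/r$.

*Proof.* The map $(s,\nu)\mapsto H(s-\nu)+k^2\nu$ is jointly convex and nondecreasing in $\nu$. Hence $f$ is convex.

Within one block, the components of $a_1,\dots,a_K$ are orthogonal and have norm at most $\sqrt{3/r}+\tau/4\le2/\sqrt r$. Also $\|\nabla\nu\|\le\tau$ and $\nabla^2\nu\preceq\tau I$. Along a unit direction $e$ in that block, the second derivative of $f$ is therefore almost everywhere at most
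$$2k^2\sum_j\big(\langle a_j,e\rangle^2+\tau^2\big)+Kk^2\tau\le\frac{8k^2}r+3Kk^2\tau\le\frac{9k^2}r.\qquad∎$$

The next lemma shows that an accurate point must reach the end of the chain.

**Lemma 3.** For an admissible instance, $G(0)-\min G\le2/k$. Every $x$ with $G(x)\le\min G+\epsilon_0$ satisfies $\langle w_K,x\rangle>\tau\|x\|/2$.

*Proof.* Let $G_0$ be $G$ with $\nu$ and all $Z_j$ replaced by zero. On the ball $\|x\|\le1/2$ we have $|G-G_0|\le2Kk^2\tau\le\epsilon_0$. Outside it, both functions are at least $\|x\|^2/2-\|x\|/8\ge1/16$, whereas $G_0(0)=0$. Thus every $\epsilon_0$-minimizer of $G$ lies in the ball and is a $3\epsilon_0$-minimizer of $G_0$.

Let $x_l$ be the component of $x$ in $U_l\oplus W_l$, and let $\mathcal C_l$ be the corresponding factor of $\mathcal C$. Write $b_l=\langle w_l,x\rangle$ and
$$\gamma_l=H\big(b_{l-1}-\langle u_l,x\rangle\big)+\tfrac{k^2}2\operatorname{dist}(x_l,\mathcal C_l)^2+\tfrac12\|x_l\|^2,\qquad\Gamma_j=\sum_{l>j}\gamma_l.$$
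Then $G_0(x)=-b_0/8+\|x_0\|^2/2+\Gamma_0$, where $x_0$ is the component in $W_0$.

*A fast decrease is expensive.* In the ball, the argument of $H$ is below $1$. By Cauchy–Schwarz,
$$b_{l-1}-b_l\le\big(b_{l-1}-\langle u_l,x\rangle\big)_++\sqrt3\operatorname{dist}(x_l,\mathcal C_l)\le\frac{\sqrt{8\gamma_l}}k.$$
Summing over $p$ links gives
$$b_j-b_l\le\frac{\sqrt{8p\Gamma_j}}k\qquad(j\le l\le j+p).\tag3$$

*A slow decrease is cheap.* Suppose $b_j=t\ge0$. For $l>j$, replace $x_l$ by $t\,(1-(l-j)/k)_+\,(v_l+w_l)$. This vector lies in $\mathcal C_l$ by (2). The replacement changes no term of $G_0$ outside $\Gamma_j$, and afterwards
$$\Gamma_j\le\tfrac12kt^2+3kt^2=\tfrac72kt^2.\tag4$$

Applying (4) with $j=0$ and $x_0=w_0/(64k)$ gives $\min G_0\le-1/(1024k)$. Now let $x$ be a $3\epsilon_0$-minimizer of $G_0$ in the ball. Since $G_0(x)\ge-b_0/8$, we have $b_0\ge1/(256k)$.

Suppose that $j+p\le K$ and $b_j\ge2^{-J}/(256k)$. Then $kb_j^2\ge3\epsilon_0$, so comparison with (4) gives $\Gamma_j\le5kb_j^2$. By (3), $b_{j+p}\ge b_j/2$. Repeating this $J$ times gives $b_K\ge2^{-J}/(256k)>\tau$, which proves the second claim.

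For any $x$ in the ball, some $l\in\{1,\dots,p\}$ has $b_l\le\sqrt{2\Gamma_0/p}$. By (3), $b_0\le19\sqrt{\Gamma_0/k}$. Hence
$$G_0(x)\ge\Gamma_0-\tfrac{19}8\sqrt{\Gamma_0/k}\ge-\frac{3}{2k}.$$
It follows that $G(0)-\min G\le3/(2k)+2\epsilon_0\le2/k$. ∎

### 4.2 The Secrets Are Found One at a Time

**Lemma 4.** Suppose an algorithm makes fewer than $Kr/8$ exact queries to $f$. With probability at least $9/10$, the instance is admissible and the output satisfies $\langle w_K,x\rangle\le\tau\|x\|/2$. This remains true if each query also returns the value of $f$.

*Proof.* Fix the randomness of the algorithm, and put $q=\lceil d/4\rceil\ge r/8$. Treat the output as a final query, and pad the run to $K$ stages of $q$ queries each.

Consider a modified run in which, during stage $j$, the terms $H(\cdot)$ of the links $l>j$ are omitted from the answers. Queries in stage $j$ are then independent of the hidden variables of those links. Call a query $x$ in stage $j$ *good* if
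$$\langle w_l,x\rangle\le\frac{\tau\|x\|}2\quad(l\ge j),\qquad|\langle u_l,x\rangle|\le\frac{\tau\|x\|}4\quad(l>j).$$
On an admissible instance, a good query has $\langle a_l,x\rangle\le\tau\|x\|<\nu(x)$ for all $l>j$. The omitted terms and their gradients then vanish. So if the instance is admissible and all queries of the modified run are good, the two runs coincide. It suffices to bound the probability of a bad query in the modified run.

*Lists.* Let $\mathcal L_l(x)=\{\pi:\langle w_{l,\pi},x\rangle>\tau\|x\|/2\}$, and let $M$ be its size. Summing its vectors and using (2) gives
$$M^2\tau^2/4\le M+M^2r/N.$$
Since $r/N\le\tau^2/8$, we obtain $M\le8/\tau^2$. This is the usual Johnson argument.

*Later links.* Let $l>j$. By independence, $\pi_l\in\mathcal L_l(x)$ with probability at most $8/(\tau^2N)$. Given $\pi_l$, the $N$ possible vectors $u_l$ are orthogonal. Hence $|\langle u_l,x\rangle|>\tau\|x\|/4$ with probability at most $32/(\tau^2N)$.

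*The current link.* Condition on $\phi_j$ and on the hidden variables of all earlier links. An answer to $(x',i)$ in stage $j$ is determined by block $i$ of $u_j+Z_j$ and by the number $\langle u_j+Z_j,x'\rangle$. Consider the query $x$ made after $t\le q-1$ answers in this stage. We claim that
$$\Pr[\pi_j\in\mathcal L_j(x)]\le\frac8{\tau^2N}.\tag5$$

Fix a sequence $I$ of $t$ blocks and a sequence $Y$ of $t$ field elements. Define a procedure that is given the blocks of $Z_j$ listed in $I$. It simulates the algorithm on the assumption that $Y$ lists the values of $\pi_j$ on $I$. It returns the empty list if the algorithm departs from $I$, and otherwise returns $\mathcal L_j(x)$.

This procedure needs only $t$ adaptive linear measurements of $u_j+Z_j$, all supported outside $I$. By Gram–Schmidt, and by padding if necessary, we may take them to be orthonormal. Given $\pi_j$ and the past, each measurement is Gaussian with standard deviation $N^{-2}$ and mean in $[-\sqrt2,\sqrt2]$. Its density is at most the supremum $g$ of all such densities, and
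$$\int g=1+\frac{2\sqrt2\,N^2}{\sqrt{2\pi}}\le3N^2.$$
The revealed blocks of $Z_j$ are independent of $\pi_j$. Conditionally on them, the returned list therefore contains $\pi_j$ with probability at most
$$N^{-d}\int_{\mathbb R^t}\big|\text{list}(\omega)\big|\prod_{s=1}^tg(\omega_s)\,d\omega\le\frac8{\tau^2}N^{-d}(3N^2)^t.$$

Whenever $\pi_j\in\mathcal L_j(x)$, the procedure with the correct pair $(I,Y)$ succeeds. There are $(rN)^t$ pairs. Since $3r\le N$ and $4t\le d-1$, a union bound gives (5).

Finally, $\mathbb E\|Z_j\|^2\le1/N$, so the instance is inadmissible with probability at most $16K/(\tau^2N)$. The total failure probability is at most
$$\frac{40K^2q+16K}{\tau^2N}\le\frac1{10}.\qquad∎$$

### 4.3 Reduction to Tied Coordinates

**Proposition 2.** There are $r$ blocks of dimension polynomial in $r,k,4^J$, and a tying subspace $V$, such that the following holds for $\psi=\frac14\|\cdot\|^2+\iota_V$. For every randomized algorithm making fewer than $Kr/8$ exact queries, there is a convex loss with
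$$L_i\le\frac{10k^2}r,\qquad\Delta(0)\le\frac2k,\qquad\|x^*\|^2\le\frac8k,$$
on which the error exceeds $\epsilon_0$ with probability at least $9/10$.

*Proof.* Replace each coordinate of $E$ by $2r$ copies. Place $r$ *local* copies in the block of that coordinate, and one *spread* copy in each of the $r$ blocks. Let $V$ require all $2r$ copies to be equal.

For a point $X$ of the new space, let $AX\in E$ and $A'X\in E$ be $r^{-1/2}$ times the sums of the local and spread copies, respectively. Use the loss
$$\tilde f(X)=f(AX)+\tfrac{k^2}2\operatorname{dist}(A'X,\mathcal C)^2.$$
The map $A$ is block diagonal with norm one. The restriction of $A'$ to any block has norm $r^{-1/2}$. By Lemma 2, the block constants of $\tilde f$ are at most $10k^2/r$. The second summand is public, so one query to $f$ simulates one query to $\tilde f$.

For $X\in V$ we have $AX=A'X=x$ and $\|X\|^2=2\|x\|^2$. Hence $\tilde f(X)+\psi(X)=G(x)$. Outputs outside $V$ have infinite error. Lemmas 3 and 4, averaged over the instance, give the claims about the error and about $\Delta(0)$. The bound on $\|x^*\|$ follows from strong convexity. ∎

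Below, the loss does not depend on the blocks numbered above $r$. We also rescale the objective to $aF(X/s)$. This multiplies errors by $a$, distances by $s$, and smoothness and strong convexity constants by $a/s^2$.

**Theorem 3.** Let $r\le n$ and $rL_rD^2\ge C\epsilon$. There are blocks of dimension polynomial in $r$ and $L_rD^2/\epsilon$, and a regularizer $\psi=\lambda\|\cdot\|^2+\iota_V$ with $\lambda>0$ and $V$ a tying subspace, for which the following holds. Every randomized algorithm making at most
$$c\,r^{3/2}\sqrt{L_rD^2/\epsilon}$$
exact queries has error above $\epsilon$, with probability at least $9/10$, on some loss with block constants $L_i$ and $\|x^*\|\le D$.

*Proof.* Use Proposition 2 with $J=1$, $s^2=kD^2/8$ and $a=\epsilon/\epsilon_0$. Since $k\epsilon_0$ is an absolute constant, the block constants become $O(k^2\epsilon/(rD^2))$. We can therefore take $k=\Theta(\sqrt{rL_rD^2/\epsilon})$, and $Kr/8=kr/1280$. ∎

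**Theorem 4.** Let $r\le n$, $rL_r\ge C\mu>0$ and $\epsilon\le c\Delta_0$. There are blocks of dimension polynomial in $r$, $L_r/\mu$ and $\Delta_0/\epsilon$, and a tying subspace $V$, such that the following holds for $\psi=\frac\mu2\|\cdot\|^2+\iota_V$. Every randomized algorithm making at most
$$c\,r^{3/2}\sqrt{\frac{L_r}\mu}\,\ln\frac{\Delta_0}\epsilon$$
exact queries has error above $\epsilon$, with probability at least $9/10$, on some loss with block constants $L_i$ and $\Delta(0)\le\Delta_0$.

*Proof.* Let $k$ be the largest multiple of $160$ with $20k^2\le rL_r/\mu$, and let $J=\lfloor\log_4(\Delta_0/\epsilon)\rfloor-10$. Rescale Proposition 2 with $a=k\Delta_0/2$ and $a/s^2=2\mu$. The block constants become at most $20k^2\mu/r\le L_r$. The error exceeds $a\epsilon_0=4^{-J}\Delta_0/(6\cdot2^{16})\ge\epsilon$. Finally, $Kr/8=Jkr/1280$. ∎

**Remark 1.**

1. Suppose all $L_i$ equal $L$ and $nL\ge C\mu$. For exact queries, Theorems 2 and 4 give the dimension-free complexity $\Theta(n^{3/2}\sqrt{L/\mu}\,\log(\Delta_0/\epsilon))$. The accelerated full gradient method, run with the global constant $nL$, attains it too.
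2. The constraint is what makes these instances hard. Without it, they are solved in $O(n(1+\sqrt{L/\mu})\log(\Delta_0/\epsilon))$ queries [4].
3. Put $S'=\max_rr^{3/2}\sqrt{L_r}$. Then $L_i^{1/3}\le S'^{2/3}/i$, so $S'\le S\le(1+\ln n)^{3/2}S'$. Cube-root sampling is thus nearly optimal for every list of constants.

## 5 Single Coordinates with Noisy Derivatives

Section 4 uses large blocks. We now take one noisy partial derivative per query, as in [1], and show that coupling is costly there too.

Let all $L_i=1$ and $\Delta(0)\le1$, and let every answer carry independent $\mathcal N(0,1/n)$ noise. With $\psi=\frac12\|\cdot\|^2$, any fixed accuracy costs $O(n)$ queries. Indeed, a step of size $\eta\le1/2$ on a uniformly random coordinate of $F$ gives
$$\mathbb E\Delta(x_{t+1})\le(1-\eta/n)\,\mathbb E\Delta(x_t)+\eta^2/n.$$

**Theorem 5.** Fix $R\ge3$. For every sufficiently large even $n$, there is a subspace $V\subset\mathbb R^n$ such that the following holds for $\psi=\frac12\|\cdot\|^2+\iota_V$. Every randomized algorithm making at most $cn^{22/21}$ queries, all at points of norm at most $R$, has error above $1/4$ with probability at least $9/10$ on some loss of the class above.

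*Proof.* Random projections have the restricted isometry property [18]. In particular, there are an absolute $c_0\in(0,1)$ and a subspace $V$ of dimension $n/2$ whose projector $P$ satisfies
$$P_{II}\preceq\tfrac34\,\mathrm{Id}\qquad\text{for every coordinate set }I\text{ with }|I|\le c_0n.\tag6$$

*The instance.* In this proof, put
$$K=\lfloor n^{1/21}\rfloor,\quad\tau=\frac1{20K^{3/2}},\quad\Lambda=10K^2,\quad B=K^2\ln n,\quad b=\frac{B\ln n}{\sqrt n}.$$
Draw independent vectors $u_0,\dots,u_K\sim\mathcal N(0,2P/n)$ and $z_1,\dots,z_K\sim\mathcal N(0,2(\mathrm{Id}-P)/n)$. Let $H(0)=0$ and $H'(s)=\min\{\Lambda s_+,\sqrt K\}$. Define
$$a_j=u_{j-1}-u_j+Bz_j,\qquad f(x)=-\sqrt K\langle u_0,x\rangle+\sum_{j=1}^KH(\langle a_j,x\rangle-\tau).$$
With probability $1-o(1)$, all entries of all $a_j$ are at most $b$ in absolute value, and $|\langle u_j,u_l\rangle-\mathbf 1_{j=l}|\le\ln n/\sqrt n$ for all $j,l$. The coordinate constants are then at most $\Lambda Kb^2\le1$.

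*The gap.* At $x^\circ=K^{-1/2}\sum_{j=0}^Ku_j\in V$, every term $H(\cdot)$ vanishes, and $F(x^\circ)=-1/2+o(1)$. On the other hand, $H(s)\ge\sqrt Ks-1/(20K)$. Telescoping the first $j$ links gives
$$f(x)\ge-\sqrt K\langle u_j,x\rangle-\tfrac1{10}\qquad(x\in V,\ 1\le j\le K).\tag7$$
Averaging over $j$ yields $F(x)\ge\|x\|^2/2-(1+o(1))\|x\|-1/10$. Thus $\Delta(0)\le1$, and outputs of norm above $R$ have error above $1/4$. By (7), so does every output with $\langle u_K,x\rangle\le\tau$.

*A modified run.* Use $K$ stages of $\lfloor c_0n\rfloor$ queries, with the output as the last query. In stage $j$, reveal $u_l$ and $z_l$ for $l<j$, and omit the links $l>j$. We generate the answers from a growing list of linear measurements of $a_j$. Given this list, $(u_j,z_j)$ is Gaussian, with covariance dominated by its prior covariance.

On a query $(x,i)$, add the entry $a_j(i)$ to the list, and let $\bar s$ be the conditional mean of $\langle a_j,x\rangle$. With probability $1-o(1)$, the bounds $|a_j(i)|\le b$ and $|\langle a_j,x\rangle-\bar s|\le b$ hold throughout the run. The mean of the answer then lies in an interval of length $2\Lambda b^2$ determined by the list.

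Normal laws with variance $1/n$ and means in such an interval share a common part of mass at least $1-\rho$, where
$$\rho=\Lambda b^2\sqrt n=\frac{10K^6\ln^4n}{\sqrt n}.$$
Toss an independent coin. With probability $1-\rho$, answer from the normalized common part. Otherwise, add $\langle a_j,x\rangle$ to the list and answer from the residual law. This is Doeblin's coupling. It produces the correct answer law while the two bounds hold; where it is undefined, answer zero. The algorithm's view depends only on the list, the revealed vectors and independent randomness.

We allow at most $2\rho n$ additional measurements per stage. By a Chernoff bound, this cap is reached with probability $o(1)$.

*The list reveals little about $u_j$.* Measuring the entries of $a_j$ in a set $I$ with $|I|\le c_0n$ reduces the trace of the covariance of $u_j$ by
$$\frac2n\operatorname{tr}\Big[P_{II}\big(P_{II}+B^2(\mathrm{Id}-P)_{II}\big)^{-1}\Big]\le\frac6{B^2},$$
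by (6). Each further measurement reduces it by at most $2/n$. The final covariance does not depend on the order of the measurements.

The conditional mean $M_t$ of $u_j$ is therefore a martingale with
$$\mathbb E\|M_t\|^2\le\frac6{B^2}+4\rho=o(K^{-4}).$$
By Doob's inequality, $\max_t\|M_t\|>\tau/(4R)$ has probability $o(1/K)$ in each stage.

Gaussian tail bounds now show that, with probability $1-o(1)$, every query $x$ in every stage $j$ satisfies
$$\langle u_j,x\rangle\le\frac\tau4+b,\qquad|\langle u_l,x\rangle|\le b\ \text{ and }\ B|\langle z_l,x\rangle|\le b\quad(l>j).$$
Since $b\le\tau/4$, all omitted links are flat at all queries. The modified and real runs can thus be coupled to agree with probability $1-o(1)$, and the output then has $\langle u_K,x\rangle\le\tau$. Averaging over the instance proves the theorem, since $K\lfloor c_0n\rfloor-1\ge cn^{22/21}$. ∎

## 6 Conclusion

Separability is necessary for the worst-case advantage of accelerated block coordinate descent with equal smoothness constants. Tying coordinates across blocks removes that advantage completely, for every randomized algorithm. With unequal constants, coordinate methods remain useful under any regularizer, and sampling by cube roots is optimal up to logarithmic factors.

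Two gaps remain in these results. Our bounds for unequal constants differ by a factor of up to $(1+\ln n)^{3/2}$. For single coordinates, Theorem 5 gives a polynomial separation, but it does not identify the exponent and does not cover exact derivatives or unbounded queries.
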